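# Gaussian Equivalence and Optimal Estimation of Principal Component Scores for Ultra-High Dimensional Data with Dependent Features

Claude

*Autonomous unpublished manuscript*

## Summary

Exact results on the accuracy of estimated principal component scores usually assume that the data are linear transformations of independent variables. We show that in ultra-high dimension this assumption can be dropped for a broad class of procedures. We require finitely many spikes, a diffuse remaining spectrum, uniform integrability, and a Lindeberg condition on the inner product of two individuals. Predicted scores are then conditionally normal, simultaneously for all bounded coefficient vectors. Moreover, the off-diagonal Gram matrix is equivalent to a matrix with conditionally independent Gaussian entries, for optimization and posterior calculations based on averages over individuals with bounded variables. Under a further homogeneity condition, we obtain the exact minimax risk for the inner products of the scores, for every known, compactly supported score distribution whose variational formula has a unique overlap. An example shows that the equivalence fails when the dimension is proportional to the sample size.

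**Some key words:** Gram matrix; Minimax risk; Principal component score; Spiked model; Universality.

## 1. Introduction

Genomic studies routinely measure far more features, $p$, than individuals, $n$, and summarize each individual by a few principal component scores. The features are dependent, and the dependence is rarely known. The scores are often far from normal, because they describe subpopulations or admixture. It is therefore of interest to know how accurately scores can be recovered, by any method, without a model for the dependence.

Under the spiked model of Johnstone (2001), Paul (2007) and Lee et al. (2010) described sample eigenvectors and scores when $\gamma=p/n$ stays bounded. Lee et al. (2014) considered $\gamma\to\infty$. They showed that sample scores can be consistent when eigenvectors are not, derived the shrinkage of predicted scores, and observed numerically that the same formulas apply across regimes. Feldman (2023) located the phase transition at spikes of order $\gamma^{1/2}$. At this scale, and for Gaussian noise, Montanari & Wu (2024) related Bayes estimation of the scores to the spiked Wigner model. All these results rest on independent noise variables.

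In this paper we replace independence by conditions on one and two individuals, and obtain three results.

1. Predicted scores obey a central limit theorem that is uniform over all bounded coefficient vectors, including those chosen from the data.
2. For a broad class of convex and nonconvex procedures, the Gram matrix behaves as if its noise entries had been multiplied by independent normal variables.
3. If the noise variance is also homogeneous, Gaussian noise is least favourable. The minimax risk equals the Bayes risk of the spiked Wigner model, for compactly supported score distributions with a unique overlap.

The ratio $\gamma$ may diverge arbitrarily slowly.

## 2. Method

### 2.1. General Setting

Let $x_1,\ldots,x_n,x,y$ be independent draws from a distribution $P$ on $\mathbb R^p$. Both $P$ and $p$ depend on $n$, and limits are taken as $n\to\infty$. Let $\Sigma=E(xx^T)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\sigma^2=n^{-1}\operatorname{tr}\Sigma^2$. We multiply the data by a constant so that $\lambda_1$ and $\sigma$ are bounded.

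Fix $m\ge0$. The population score vector $f(x)\in\mathbb R^m$ consists of the coordinates of $x$ in an orthonormal basis of the leading $m$-dimensional eigenspace of $\Sigma$. Write $f_i=f(x_i)$.

Let $g_{ij}=g_{ji}$ $(i<j)$ be standard normal variables, independent of each other and of the data. We compare three symmetric $n\times n$ matrices with zero diagonals:

$$
A_{ij}=\frac{x_i^Tx_j}{n},\qquad 
A^{G}_{ij}=\frac{f_i^Tf_j}{n}+g_{ij}A_{ij},\qquad 
A^{W}_{ij}=\frac{f_i^Tf_j}{n}+\frac{\sigma g_{ij}}{n^{1/2}}\qquad(i\ne j).
$$

The first is the observed Gram matrix and the last is a spiked Wigner matrix. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. For $b\in\mathbb R^n$, we write $|b|^2=n^{-1}\sum_i b_i^2$.

### 2.2. Main Results

*Condition 1.* The non-spiked eigenvalues satisfy $\lambda_{m+1}\to0$.

*Condition 2.* The variables $\|f(x)\|^2$ and $n^{-1}x^T\Sigma x$ are uniformly integrable.

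*Condition 3.* For every $\epsilon>0$, $\;n^{-1}E\{(x^Ty)^2\,1(|x^Ty|>\epsilon n)\}\to0$.

Condition 1 expresses ultra-high dimensionality. If the unscaled covariance has unit non-spiked eigenvalues and spikes of order $\gamma^{1/2}$, it says exactly that $\gamma\to\infty$. Condition 3 says that close relatives contribute a negligible part of the variance of the Gram matrix. Conditions 2 and 3 hold whenever $E|u^Tx|^{2+\delta}\le C(u^T\Sigma u)^{1+\delta/2}$ for all $u$, because Minkowski's inequality then bounds the $(1+\delta/2)$th moments of $n^{-1}x^T\Sigma x$ and $n^{-1}(x^Ty)^2$.

Some statements also require the noise variance to be homogeneous across subpopulations.

*Condition 4.* Uniformly over functions with $|h|\le1$,
$$
E\Big|\int\{n^{-1}(x^Ty)^2-\sigma^2\}h(y)\,dP(y)\Big|\to0 .
$$

Taking $B=E\{h(y)yy^T\}$ and $B=\Sigma$ shows that Condition 4 holds if $\operatorname{var}(x^TBx)=o(n^2)$ uniformly over $-\Sigma\preceq B\preceq\Sigma$. For linear transformations of independent variables with bounded fourth moments, this variance is $O(\operatorname{tr}\Sigma^4)=O(n)$. Thus Conditions 2–4 hold in the model of Lee et al. (2014).

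We begin with prediction. A coefficient vector $b\in\mathbb R^n$ defines a direction $n^{-1}\sum_jb_jx_j$; sample eigenvectors with nonzero eigenvalues have this form. For a new individual $y$, put

$$
\hat q_b(y)=\frac1n\sum_jb_jx_j^Ty,\qquad 
\rho_b=\frac1n\sum_jb_jf_j,\qquad 
\tau_b(y)^2=\frac1{n^2}\sum_jb_j^2(x_j^Ty)^2 .
$$

**Theorem 1.** *Suppose that Conditions 1–3 hold, fix $T>0$, and let $Z$ be an independent standard normal variable. Given the sample, consider the bounded Lipschitz distance between the laws of*
$$
\{f(y),\ \tau_b(y),\ \hat q_b(y)\}\quad\text{and}\quad\{f(y),\ \tau_b(y),\ \rho_b^Tf(y)+\tau_b(y)Z\}.
$$
*Its supremum over $b\in[-T,T]^n$ tends to zero in probability. Under Condition 4, $\tau_b(y)$ may be replaced by $\sigma|b|$.*

Because of the supremum, $b$ may be produced by any algorithm. The standard error $\tau_b(y)$ is observable.

We next consider procedures applied to the sample itself. Fix the following objects, none of which depends on $n$:

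- a compact set $\mathcal K\subset\mathbb R^r$ and a probability measure $\nu$ on it;
- a continuous $\Phi:\mathbb R^m\times\mathcal K\times\mathbb R^r\to\mathbb R^d$ with $\|\Phi(f,b,u)\|\le C(1+\|f\|+\|u\|)$;
- a continuous $\Psi:\mathbb R^d\to\mathbb R$.

For an $n\times n$ matrix $B$ and $b\in\mathcal K^n$, let $(Bb)_i=\sum_jB_{ij}b_j$ and

$$
z(B,b)=\frac1n\sum_i\Phi\{f_i,b_i,(Bb)_i\},\qquad
F(B)=\frac1n\log\int e^{n\Psi\{z(B,b)\}}\,d\nu^{\otimes n}(b).
$$

Let $\mathcal Z(B)=\{z(B,b):b\in\mathcal K^n\}$. For example, when $m=r=1$ and $\Phi=(b^2,bu,bf)$, this set records all attainable combinations of norm, explained variance and covariance with the true score. Other choices describe clustering, sparsity constraints and nonlinear estimating equations. The quantity $F$ plays the same role for posterior distributions.

**Theorem 2.** *Under Conditions 1–3, both $F(A)-F(A^G)$ and the Hausdorff distance between $\mathcal Z(A)$ and $\mathcal Z(A^G)$ tend to zero in probability. Under Conditions 1–4, the same holds with $A^W$ in place of $A^G$.*

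No convexity is assumed. When $m=0$, the matrix $A^G$ can be simulated from the data. It then reproduces, to first order, the null value of every optimized criterion of this form.

Principal component analysis with bounded scores is a special case.

**Corollary 1.** *Suppose that Conditions 1–4 hold with $m=1$, $\sigma\to1$ and $\lambda_1\to\lambda>1$. Let $\hat b$ maximize $b^TAb$ over $b\in[-T,T]^n$ with $|b|\le1$. As $n\to\infty$ and then $T\to\infty$, in probability,*
$$
|\hat b|\to1,\qquad n^{-1}\hat b^TA\hat b\to\lambda+\lambda^{-1},\qquad \rho_{\hat b}^2/\lambda\to1-\lambda^{-2}.
$$

When the scores are not normal, other procedures can do better. To identify the best accuracy we use the loss

$$
L(\hat M)=n^{-2}\sum_{i\ne j}(\hat M_{ij}-f_i^Tf_j)^2 ,
$$

which measures the error in the score plot up to rotation.

Let $\mu$ be a compactly supported distribution on $\mathbb R^m$ with nonsingular second moment matrix $\Gamma$. For nonnegative definite $Q$, define

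$$
\phi(Q)=E\log\int\exp\big(b^TQ^{1/2}\xi+b^TQf^\circ-\tfrac12b^TQb\big)\,d\mu(b)-\tfrac14\|Q\|^2,
$$

where $f^\circ\sim\mu$ and $\xi\sim N(0,I_m)$ are independent. We say that $\mu$ has *unique overlap* $q$ if every maximizer of $\phi$ has norm $q$. This holds for all but countably many dilations of any given $\mu$ (Lelarge & Miolane, 2019).

Write $R(b,b')=n^{-1}\sum_ib_ib_i'^T$, and consider the distribution

$$
d\pi_A(b)\propto\exp\Big\{\frac12\sum_{i\ne j}A_{ij}b_i^Tb_j-\frac n4\|R(b,b)\|^2\Big\}\,d\mu^{\otimes n}(b).\tag{1}
$$

**Theorem 3.** *Let $\mu$ be as above, with unique overlap $q$.*

*(i) Suppose that Conditions 1–4 hold, $\sigma\to1$, and $f(x)$ converges in distribution to $\mu$. Then the estimator $\hat M_{ij}=\int b_i^Tb_j\,d\pi_A(b)$ satisfies $E\{L(\hat M)\}\to\|\Gamma\|^2-q^2$.*

*(ii) Let $p/n\to\infty$ at any rate. For every sequence of estimators based on the full data, there are populations on $\mathbb R^p$ satisfying the assumptions of (i) for which $\liminf E\{L(\hat M)\}\ge\|\Gamma\|^2-q^2$.*

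The estimator in (i) ignores the dependence, has the same limiting risk for all these populations, and is asymptotically minimax.

For two equally frequent subpopulations with scores $\pm\lambda^{1/2}$, the risk is $\lambda^2(1-t^2)$. Here $t$ is the largest solution of $t=E\tanh(\lambda^2t+\lambda t^{1/2}Z)$; see Deshpande et al. (2017) for this evaluation of the variational formula. The squared correlation $t$ replaces the value $1-\lambda^{-2}$ in Corollary 1.

The proofs are in the Supplementary Material. They give no convergence rates, and we make no claim that (1) can be computed efficiently. The restriction to bounded variables excludes eigenvectors concentrated on a few individuals, about which the theorems say nothing.

### 2.3. Comparisons to existing asymptotic results

With spherical noise, the consistency result of Lee et al. (2014) concerns spikes of order at least $\gamma$. In our scaling this is the case $\sigma\to0$, in which $A^W$ is asymptotically noiseless. For independent noise variables, the limits in Corollary 1 are due to Feldman (2023). Recent local laws permit dependent coordinates (Fan et al., 2026; Ma & Misiakiewicz, 2026), but assume strong concentration of quadratic forms and concern spectral quantities.

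The work closest to Theorem 3 is Montanari & Wu (2024). For Gaussian noise, they determine the limiting mutual information whenever $p/n\to\infty$. They determine the risk when $p\ll n^{6/5}$ or $p\gg n^3$, up to logarithmic factors, and in certain other cases, and they leave the general intermediate range open. For normal loadings and the distributions $\mu$ in Theorem 3, our proof gives the Bayes risk throughout that range. Part (i) shows that the same risk is attained with neither normality nor independence.

Closeness of a Wishart matrix to a Wigner matrix in total variation requires $p\gg n^3$ (Jiang & Li, 2015; Bubeck et al., 2016). Theorem 2 uses a weaker notion of equivalence, related to the action convergence of Backhausz & Szegedy (2022). Universality of free energies is known for independent entries (Carmona & Hu, 2006; Chatterjee, 2006), including entries with unequal variances (Guionnet et al., 2022). Dudeja et al. (2023) treat message passing iterations for certain matrices with little randomness.

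For proportional dimensions, Montanari & Saeed (2022) and Hu & Lu (2023) deduce Gaussian equivalence from the normality of projections, which is either assumed or verified in a particular model. Theorem 1 shows that in ultra-high dimension the required normality follows from Conditions 1–3. It differs from the theorem of Diaconis & Freedman (1984), on most projections, in covering every bounded combination of the sampled individuals.

## 3. Examples

The first example shows how little randomness is needed. Let $\gamma\to\infty$ and $x=\gamma^{-1/4}\xi$, where the coordinates of $\xi$ are four-wise independent symmetric signs. The moment calculations in §2.2 apply, so Conditions 1–4 hold with $m=0$. Such a population can be supported on $O(p^2)$ vectors. Nevertheless, the two-group clustering criterion $\max_{b\in\{-1,1\}^n}n^{-1}b^TAb$ has the same limit as for a Gaussian Wigner matrix.

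The second example shows that the phenomenon belongs to the ultra-high dimensional regime. Let $p/n\to10^{-3}$, and compare independent standard normal features with independent symmetric signs. Both populations satisfy Conditions 2–4 with $m=0$, and they have the same $A^W$.

For signs, choosing $b$ to be the first feature gives $n^{-1}b^TAb\to1$. For normal features, the clustering criterion is at most $\{\sup_{\|u\|=1}n^{-1}\sum_i|u^Tx_i|\}^2$. By inequality (S1) below and Gaussian concentration, this is at most $\{(2/\pi)^{1/2}+4\gamma^{1/2}\}^2+o_p(1)$, whose limit is below $0.86$. Hence Condition 1 cannot be omitted.

The last example concerns rare variants. Let $p=nD^2$ with $D\to\infty$, and let $x$ have $D$ nonzero entries, at uniformly chosen positions, each equal to $\pm n^{1/2}$ with independent symmetric signs. Then $\Sigma=D^{-1}I$, and Conditions 1 and 2 hold with $m=0$. For $b=(1,\ldots,1)^T$, the score $\hat q_b(y)$ is an integer, while $\tau_b(y)^2$ is asymptotically Poisson with unit mean. Thus Theorem 1 fails without Condition 3.

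## Supplementary Material

Constants $C$ do not depend on $n$. The norms of $L^1(P)$ and $L^2(P)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\operatorname{rms}(X)=(EX^2)^{1/2}$.

### S1. Sampling bounds and truncation

For a symmetric kernel $h$, let $\|h\|_{\rm op}$ be the norm of its integral operator on $L^2(P)$. Let $\|h\|_{\infty\to1}\le\|h\|_{\rm op}$ be its norm from $L^\infty(P)$ to $L^1(P)$. Put

$$
[h]=\{n^{-1}Eh(x,y)^2\}^{1/2},\qquad h_b(y)=n^{-1}\sum_jh(y,x_j)b_j .
$$

Let $A^h$ have off-diagonal entries $h(x_i,x_j)/n$ and zero diagonal. For $0<\alpha\le1$, define

$$
\mathcal B_\alpha=\{b\in[-1,1]^n:|b|\le\alpha\},\qquad N_\alpha(B)=\sup_{b\in\mathcal B_\alpha}n^{-1}\sum_i|(Bb)_i| .
$$

The following lemma is a version of the sampling bound of Rudelson & Vershynin (2007).

**Lemma 1.** *We have*

*(i)* $\operatorname{rms}(\sup_{\mathcal B_1}\|h_b\|_1)\le\|h\|_{\infty\to1}+4[h]$;

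*(ii)* $\operatorname{rms}\{N_\alpha(A^h)\}\le4\operatorname{rms}(\sup_{\mathcal B_\alpha}\|h_b\|_1)+16\alpha[h]$.

*Part (ii) also holds for the matrix $(g_{ij}A^h_{ij})$, with $\|h_b\|_1$ replaced by $\{n^{-2}\sum_jb_j^2\|h(\cdot,x_j)\|_2^2\}^{1/2}$.*

*Proof.* Let $\xi_i$ be independent and identically distributed, and let $\varepsilon_i$ be independent symmetric signs. For any class of functions $u$, symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$
\operatorname{rms}\Big\{\sup_u\frac1n\sum_i|u(\xi_i)|\Big\}\le\sup_uE|u(\xi_1)|+4\operatorname{rms}\Big\{\sup_u\Big|\frac1n\sum_i\varepsilon_iu(\xi_i)\Big|\Big\}.\tag{S1}
$$

For (i), apply this to $u(x)=\int\psi(y)h(y,x)\,dP(y)$ with $|\psi|\le1$. The supremum on the left is $\sup_{\mathcal B_1}\|h_b\|_1$. The last supremum is $\|h_\varepsilon\|_1$, whose root mean square is at most $[h]$.

For (ii), let $I$ be a uniformly random subset of $\{1,\ldots,n\}$. A matrix $B$ with zero diagonal satisfies $a^TBb=4E_I\sum_{i\in I,j\notin I}a_iB_{ij}b_j$. Each such block of $A^h$ has the law of a submatrix of $\{h(y_i,x_j)/n\}$, where the $y_i$ form an independent sample. It therefore suffices to bound $\sup_{\mathcal B_\alpha}n^{-1}\sum_i|h_b(y_i)|$.

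Apply (S1) conditionally on the $x_j$. By the Cauchy–Schwarz inequality, the last supremum is at most
$$
\alpha\Big[\frac1n\sum_j\Big\{\frac1n\sum_i\varepsilon_ih(y_i,x_j)\Big\}^2\Big]^{1/2},
$$
whose root mean square is $\alpha[h]$. With Gaussian multipliers, let $\xi_i$ consist of $y_i$ and its row of multipliers, and bound $E|u|$ by $(Eu^2)^{1/2}$. ∎

We now truncate. The kernel $k(x,y)=x^Ty-f(x)^Tf(y)$ has operator norm $\lambda_{m+1}$ and satisfies $\|k(x,\cdot)\|_2^2\le x^T\Sigma x$. Since $E\{f(x)^Tf(y)\}^2=O(1)$, it also satisfies Condition 3. Choose $\epsilon_n\to0$ so slowly that
$$
n^{-1}E\{k^21(|k|>\epsilon_nn)\}=o(\epsilon_n^2).
$$
Then $t(x)=\int|k(x,y)|\,1\{|k(x,y)|>\epsilon_nn\}\,dP(y)$ has mean $o(\epsilon_n)$. For a large constant $M$, set

$$
\mathcal G=\{x:x^T\Sigma x\le Mn,\ t(x)\le\epsilon_n\},\qquad 
w(x,y)=k(x,y)\,1\{|k(x,y)|\le\epsilon_nn,\ x\in\mathcal G,\ y\in\mathcal G\}.
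$$

Schur's test gives $\|w\|_{\rm op}\le\lambda_{m+1}+\epsilon_n$, so $\|k-w\|_{\infty\to1}\to0$. By Condition 2, $\limsup_n[k-w]\to0$ as $M\to\infty$.

Replace $k$ by $w$ and $f$ by $f1(\|f\|\le M)$. In $\tau_b$ and in the multiplier term of $A^G$, replace $x^Ty$ by $w(x,y)$. By Lemma 1, these changes perturb the three matrices in $N_1$, and perturb $\hat q_b$, $\rho_b^Tf$ and $\tau_b$ in $L^1(P)$ uniformly over bounded $b$. All the perturbations tend to zero in mean as $n\to\infty$ and then $M\to\infty$.

After enlarging $\epsilon_n$, the truncated model satisfies

$$
\|f\|\le M,\qquad |w|\le\epsilon_nn,\qquad \|w(x,\cdot)\|_2^2\le Mn,\qquad\|w\|_{\rm op}\le\epsilon_n\to0.\tag{S2}
$$

Put $\tilde w=w$ when the comparison is with $A^G$, and $\tilde w=\sigma n^{1/2}$ when it is with $A^W$. We may suppose that $\tilde w$ satisfies the two middle bounds in (S2). Define

$$
V_c(y)=n^{-2}\sum_jw(y,x_j)^2c_j,
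$$

and define $\tilde V_c$ similarly from $\tilde w$. In both cases,

$$
\sup_{c\in\mathcal B_1}\|V_c-\tilde V_c\|_1=o_p(1).\tag{S3}
$$

This is trivial in the first case. In the second, Condition 4 implies $n^{-1}x^T\Sigma x-\sigma^2\to0$ in mean, so $[k-w]\to0$ for each large fixed $M$. Hence $h=(w^2-\tilde w^2)/n$ satisfies $\|h\|_{\infty\to1}\to0$ and $[h]^2\le2M\epsilon_n^2$, and Lemma 1(i) applies.

For $0\le l\le n$, let $B_l$ be the symmetric matrix with zero diagonal and

$$
n(B_l)_{ij}=f_i^Tf_j+
\begin{cases}w(x_i,x_j),& i,j\le l,\\ g_{ij}\tilde w(x_i,x_j),&\text{otherwise.}\end{cases}
$$

Thus $B_n$ is the truncated Gram matrix and $B_0$ is its Gaussian counterpart.

**Lemma 2.** *Under (S2), the following statements hold, the last two uniformly in $l$.*

*(i) There is $\zeta_n\ge0$ with $E\zeta_n\to0$ such that $\|w_b\|_2^2\le M|b|^2+\zeta_n$ for all $b\in\mathcal B_1$.*

*(ii)* $\operatorname{rms}\{N_\alpha(B_l)\}\le C\alpha+o(1)$.

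*(iii)* $\lim_{t\to\infty}\limsup_nE\sup_{b\in\mathcal B_1}n^{-1}\sum_i\{|(B_lb)_i|-t\}_+=0$.

*Proof.* Let $h(x,x')=\int w(y,x)w(y,x')\,dP(y)$, so that $\|w_b\|_2^2=n^{-2}\sum_{i,j}b_ib_jh(x_i,x_j)$. The diagonal terms contribute at most $M|b|^2$, and the others at most $\zeta_n=N_1(A^h)$. Since $\|h\|_{\rm op}\le\epsilon_n^2$ and $[h]\le\|w\|_{\rm op}[w]\to0$, Lemma 1 proves (i).

Part (ii) for $B_n$ and $B_0$ follows from (i) and Lemma 1, the score term contributing at most $M^2\alpha$. It extends to $B_l$, which is $B_0$ plus a principal block of $B_n-B_0$.

Finally, if $B$ is symmetric and $S$ has at most $\alpha^2n$ elements, then $n^{-1}\sum_{i\in S}|(Bb)_i|\le N_\alpha(B)$ for all $b\in\mathcal B_1$. The supremum in (iii) is therefore at most $N_\alpha(B_l)+\{N_1(B_l)-t\alpha^2\}_+$. Let $t\to\infty$ and then $\alpha\to0$. ∎

### S2. Proof of Theorem 1

The next lemma is the main step. For a fixed $b$, we process the individuals in order and discard any individual that would spoil the normal approximation. The probability of discarding a positive fraction is smaller than every exponential in $n$, which permits a union bound over $b$. The product used below is familiar from the martingale central limit theorem (McLeish, 1974), and the choice of $J$ is Maurey's sampling argument.

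**Lemma 3.** *Assume (S2), fix $T$, and write $b^2=(b_j^2)$. Then*
$$
\sup\Big|\int e^{\mathrm i\theta^Tf+V_c}\big(e^{\mathrm iw_b}-e^{-V_{b^2}/2}\big)\,dP\Big|=o_p(1).
$$
*The supremum is over $\|\theta\|\le T$, $b\in[-T,T]^n$, and complex $c$ with $|c_j|\le T$ and $\operatorname{Re}c_j\le0$.*

*Proof.* Let $V_1$ denote $V_c$ with all $c_j=1$. Given $y$, it is a sum of independent terms in $[0,\epsilon_n^2]$ with total mean at most $M$. Thus $E\int e^{tV_1}dP\le e^{2tM}$ for each fixed $t>0$ and all large $n$. In particular, $G=\exp(T^2V_1/2)$ satisfies $\|G\|_2+\|GV_1\|_1=O_p(1)$.

Fix $0<\delta<1$. Round the real and imaginary parts of the coordinates of $\theta,b,c$ towards zero, to multiples of $\delta$. By Lemma 2(i) and the bound $\|V_c\|_1\le Mn^{-1}\sum_j|c_j|$, this changes the integral by at most $C\delta+o_p(1)$. It suffices to treat these grid points.

Fix a grid point and a set $J\subset\{1,\ldots,n\}$. Put

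$$
c'=c-b^2/2,\qquad H=\exp\big(\mathrm i\theta^Tf+\delta^{-1}V_{c'1_J}\big).
$$

Then $|H|\le1$, and $H$ depends on the sample only through $(x_j)_{j\in J}$.

Starting from $h=H$, process the indices $j\notin J$ in increasing order. Discard $j$ if

$$
\Big|\int h(y)w(y,x_j)\,dP(y)\Big|>\epsilon_n^{1/2}\|h\|_2 .
$$

Otherwise multiply $h$ by $\exp(\mathrm i\xi_j+\xi_j^2/2)$, where $\xi_j(y)=b_jw(y,x_j)/n$.

At each step, $x_j$ is independent of the past. By Chebyshev's inequality and $\|w\|_{\rm op}\le\epsilon_n$, the conditional probability of discarding $j$ is at most $\epsilon_n$. Hence at least $\delta n$ indices are discarded with probability at most $2^n\epsilon_n^{\delta n}$. There are at most $e^{C(\delta)n}$ choices of the grid point and $J$. With probability tending to one, fewer than $\delta n$ indices are therefore discarded for every choice simultaneously.

Always $|h|\le G$, and $\exp(\mathrm i\xi+\xi^2/2)=1+\mathrm i\xi+O(|\xi|^3)$ for $|\xi|\le1$. Let $b'$ equal $b$ on the retained indices outside $J$, and zero elsewhere. Summing the changes in $\int h\,dP$ gives

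$$
\Big|\int H\big(e^{\mathrm iw_{b'}+V_{b'^2}/2}-1\big)dP\Big|\le T\epsilon_n^{1/2}\|G\|_2+C\epsilon_n\|GV_1\|_1=o_p(1).\tag{S4}
$$

The bound does not depend on the grid point or on $J$.

We may now choose $J$ after seeing the sample. If each index is included independently with probability $\delta$, then

$$
E_J\|\delta^{-1}V_{c'1_J}-V_{c'}\|_2^2\le C\delta^{-1}n^{-4}\sum_j\int w(y,x_j)^4dP(y)\le C\epsilon_n^2/\delta .
$$

Consequently some $J$ with at most $3\delta n$ elements makes this squared norm at most $3C\epsilon_n^2/\delta$. For this $J$, the vectors $b$ and $b'$ differ in at most $4\delta n$ places, so
$$
\|V_{b^2}-V_{b'^2}\|_1\le C\delta,\qquad\|w_b-w_{b'}\|_2^2\le C\delta+o_p(1).
$$

Two exponentials with moduli at most $G$, whose exponents differ by $e$, differ by at most $G\min(2,|e|)$. Using the Cauchy–Schwarz inequality, we conclude that the integral in (S4) differs from the one in the lemma by at most $\|G\|_2\{C\delta^{1/4}+o_p(1)\}$. Let $\delta\to0$. ∎

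We also use the following consequence of Prokhorov's theorem. Given $C$ and $\eta>0$, there are $T$ and $\eta'>0$ with this property: two laws on a fixed Euclidean space, with first absolute moments at most $C$, are within $\eta$ in bounded Lipschitz distance if their characteristic functions differ by at most $\eta'$ on the ball of radius $T$.

In the truncated model, $\hat q_b=\rho_b^Tf+w_b$ and $\tau_b^2=V_{b^2}$. Apply Lemma 3 to real multiples of $b$, with $c$ an imaginary multiple of $b^2$. This compares the characteristic functions of $(f,V_{b^2},w_b)$ and $(f,V_{b^2},V_{b^2}^{1/2}Z)$, uniformly in $b$. Their first moments are bounded by Lemma 2(i). Since the square root is uniformly continuous, the first assertion of Theorem 1 follows for the truncated model. The second follows from (S3). Letting $M\to\infty$ completes the proof. ∎

### S3. Proof of Theorem 2

By the truncation bounds, Lemma 2(iii) also holds for $A$ and for its Gaussian counterpart. Together with Condition 2, it allows us to approximate $\Phi$ by a smooth, compactly supported function, with an error in $z(B,b)$ that is small in probability uniformly in $b$. We may then approximate $\Psi$ by a smooth function with bounded derivatives. For such functions, $z$ and $F$ are Lipschitz with respect to $N_1$ and to the mean absolute change in the scores. We may therefore assume (S2) and compare $B_n$ with $B_0$.

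We replace one individual at a time, combining Lindeberg's method with a cavity expansion in the manner of Aizenman et al. (2003).

*Step 1: expansion.* Let $B$ be $B_l$ or $B_{l-1}$, and put $a_j=B_{lj}$, the entries of its $l$th row. Setting row and column $l$ to zero gives the same matrix $B^-$ in both cases. Let $\mathcal F$ be generated by all variables other than $x_l$ and $(g_{lj})_j$. Put

$$
z^-(b)=n^{-1}\sum_{j\ne l}\Phi\{f_j,b_j,(B^-b)_j\},
$$

and define $F^-$ by using $z^-$ in place of $z$. Let $\langle\cdot\rangle$ and $\langle\cdot\rangle_-$ denote averages over $b$ with $\nu^{\otimes n}$-densities proportional to $e^{n\Psi(z)}$ and $e^{n\Psi(z^-)}$. Write

$$
D(b)=n\{\Psi(z)-\Psi(z^-)\},\qquad\Delta=n\{F(B)-F^-\}=\log\langle e^D\rangle_-=-\log\langle e^{-D}\rangle .
$$

Jensen's inequality gives

$$
\langle D\rangle_-\le\Delta\le\langle D\rangle.\tag{S5}
$$

Let $\Phi'_j$ and $\Phi''_j$ be the first two derivatives of $\Phi$ in its last argument, evaluated at $\{f_j,b_j,(B^-b)_j\}$. Collect in one vector

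$$
U(b)=\Big(\sum_ja_jb_j,\ \sum_ja_j\Phi_j',\ \sum_ja_j^2\Phi_j'',\ \sum_ja_j^2\Big).
$$

For $j\ne l$ we have $(Bb)_j=(B^-b)_j+a_jb_l$. Taylor expansion yields

$$
|D|\le C(1+\|U\|),\qquad D=\Lambda_b(f_l,U)+O\Big\{\sum_j|a_j|^3+n^{-1}(1+\|U\|)^2\Big\},\tag{S6}
$$

where

$$
\Lambda_b(f_l,U)=\nabla\Psi(z^-)^T\Big\{\Phi\Big(f_l,b_l,\sum_ja_jb_j\Big)+\sum_ja_j\Phi'_jb_l+\frac12\sum_ja_j^2\Phi''_j(b_l,b_l)\Big\}.
$$

The functions $\Lambda_b$ are $\mathcal F$-measurable, uniformly Lipschitz and uniformly bounded at the origin. They are the same for both choices of $B$. By (S2), $E\sum_j|a_j|^3\to0$ and $E(\sum_ja_j^2)^2\le C$.

*Step 2: tails.* Suppose that $l$ belongs to a set of at least $\delta n$ indices that are exchangeable in the joint law of $B$ and the scores. This holds for both matrices when $\delta n\le l\le(1-\delta)n$. We claim that

$$
\lim_{t\to\infty}\limsup_nE\big\{\langle(\|U\|-t)_+\rangle_-+\langle(\|U\|-t)_+\rangle\big\}=0.\tag{S7}
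$$

The quadratic coordinates of $U$ are bounded by $C\sum_ja_j^2$. Each linear coordinate has the form $\sum_ja_j\beta_j(b)$, with bounded $\mathcal F$-measurable coefficients. Its second moment given $\mathcal F$ is at most $C(1+\zeta_n)$ by Lemma 2(i), where $\zeta_n$ is computed without $x_l$. This proves the claim for $\langle\cdot\rangle_-$.

For $\langle\cdot\rangle$, evaluate $\Phi_j'$ at $(Bb)_j$ instead of $(B^-b)_j$. This changes $U$ by at most $C\sum_ja_j^2$. Each linear coordinate becomes $(B\beta)_l$, where $\beta=\beta(B,b)$ is bounded and its definition treats all indices symmetrically. Exchangeability gives

$$
E\big\langle\{|(B\beta)_l|-t\}_+\big\rangle\le\delta^{-1}E\sup_{\beta\in[-C,C]^n}n^{-1}\sum_i\{|(B\beta)_i|-t\}_+ .
$$

Lemma 2(iii) now proves (S7). From (S5) and (S6) we obtain

$$
\lim_{t\to\infty}\limsup_nE(|\Delta|-t)_+=0.\tag{S8}
$$

*Step 3: comparison of the two rows.* Let $\theta,\beta,c$ be bounded real vectors, with $\beta_l=c_l=0$. Consider

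$$
E\Big\{\exp\Big(\mathrm i\theta^Tf_l+\mathrm i\sum_ja_j\beta_j+\mathrm i\sum_ja_j^2c_j\Big)\,\Big|\,\mathcal F\Big\}.\tag{S9}
$$

In the last sum, terms involving the scores have total conditional mean absolute value $O(n^{-1/2})$. Replacing each $g_{lj}^2$ by one causes an error of conditional variance $O(\epsilon_n^2)$. By (S3), this sum can thus be replaced by $V_c(x_l)$.

Put $\theta'=\theta+n^{-1}\sum_j\beta_jf_j$, and split $\beta=\beta_<+\beta_>$ according as $j<l$ or $j>l$. Integrating over the multipliers and using (S3) again, we find that, up to a uniform $o_p(1)$ error, (S9) equals

$$
\int\exp\big(\mathrm i\theta'^Tf+\mathrm iV_c-V_{\beta_>^2}/2\big)\times
\begin{cases}\exp(\mathrm iw_{\beta_<})\,dP,&B=B_l,\\ \exp(-V_{\beta_<^2}/2)\,dP,&B=B_{l-1}.\end{cases}
$$

Lemma 3 shows that the two expressions differ by $o_p(1)$ uniformly. Hence, for each fixed $s$, the two conditional laws of $\{f_l,U(b^1),\ldots,U(b^s)\}$ have bounded Lipschitz distance $o_p(1)$, uniformly over $b^1,\ldots,b^s\in\mathcal K^n$.

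Let $0\le\chi\le1$ be a Lipschitz function that equals one on the unit ball and vanishes outside the ball of radius two. Define

$$
Y_t=\big\langle\chi(U/t)\exp\{\Lambda_b(f_l,U)\}\big\rangle_- .
$$

For fixed $t$, this variable is bounded. Its $s$th power is an average, over $s$ independent draws from an $\mathcal F$-measurable distribution, of bounded Lipschitz functions of $\{f_l,U(b^1),\ldots,U(b^s)\}$. All its moments therefore agree for the two matrices, up to $o(1)$. By the Weierstrass theorem, so do the expectations of all continuous functions of $Y_t$.

On the other hand, (S6) gives
$$
\log Y_t=\Delta+\log\langle\chi(U/t)\rangle+o_p(1).
$$
By (S7), the middle term tends to zero in probability as $n\to\infty$ and then $t\to\infty$. Apply the preceding conclusion to $\log Y_t$ clipped to $[-K,K]$, let $t\to\infty$, and then let $K\to\infty$ using (S8). The two values of $E\Delta$ differ by $o(1)$. Since the argument applies to every sequence of indices $l$,

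$$
\max_{\delta n\le l\le(1-\delta)n}n\,|EF(B_l)-EF(B_{l-1})|\to0 .
$$

*Step 4: conclusion.* The first and last $\delta n$ replacements affect only $O(\delta n)$ rows and columns. By Lemma 2(ii), they change $EF$ by at most $C\delta^{1/2}+o(1)$. Summing over $l$ and letting $\delta\to0$ proves that $EF(B_n)-EF(B_0)\to0$.

For $B=B_n$ or $B_0$, all indices are exchangeable, so (S8) holds for the increment $\Delta_l$ associated with every individual $l$. Let $E_l$ denote expectation given $(x_i,g_{ij})_{i,j\le l}$. Then
$$
F(B)-EF(B)=n^{-1}\sum_l(E_l-E_{l-1})\Delta_l .
$$
Split $\Delta_l$ into its value clipped to $[-K,K]$ and a remainder. The first part contributes a martingale with variance at most $K^2/n$, and the second has mean absolute value at most $2E(|\Delta_1|-K)_+$. Thus $F(B)-EF(B)=o_p(1)$, which proves the assertion about $F$.

For the assertion about $\mathcal Z$, let $\nu$ be uniform on a finite $\delta$-net of $\mathcal K$, and take $\Psi(z)=-K\|z-z_0\|$. Then $-F(B)/K$ differs from the distance between $z_0$ and $\mathcal Z(B)$ by at most $C(\delta)/K+C\delta\{1+N_1(B)\}$. These distances therefore agree for the two matrices, up to $o_p(1)$, for each $z_0$. Letting $z_0$ range over a finite net of a bounded set completes the proof. ∎

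### S4. Proof of Corollary 1

Restoring the diagonal of $A^W$ changes it by $o_p(1)$ in operator norm and gives a rank-one perturbation of a Gaussian orthogonal matrix. Its two largest eigenvalues converge to $\lambda+\lambda^{-1}$ and $2$. The squared cosine between its leading eigenvector and $(f_1,\ldots,f_n)^T$ converges to $1-\lambda^{-2}$ (Benaych-Georges & Nadakuditi, 2011).

By rotational invariance, the part of that eigenvector orthogonal to the scores has a uniformly distributed direction. Together with Condition 2, this shows that clipping the eigenvector, normalized by $|b|=1$, at a large $T$ changes it little. The constrained maximum for $A^W$ is therefore close to $\lambda+\lambda^{-1}$. By the eigenvalue gap, every near-maximizer is close to the eigenvector, up to sign. Theorem 2 with $\Phi=(b^2,bu,bf)$ transfers the three limits to $A$. ∎

### S5. Proof of Theorem 3

Consider first $A^W$ with $\sigma=1$ and scores drawn exactly from $\mu$. Write $R(b,f)=n^{-1}\sum_ib_if_i^T$. Up to a uniformly bounded term, the exponent in (1) is the log likelihood of this model, and it equals

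$$
\tfrac n2\|R(b,f)\|^2+G(b)-\tfrac12\operatorname{var}G(b),\qquad G(b)=n^{-1/2}\sum_{i<j}g_{ij}b_i^Tb_j .
$$

Let $Z_n$ be its normalizing constant. We use the formula of Lelarge & Miolane (2019),
$$
n^{-1}E\log Z_n\to\max_Q\phi(Q),
$$
which is restated in terms of mutual information in Montanari & Wu (2024, Theorem 4.1). The next lemma follows the constrained interpolation argument of El Alaoui & Krzakala (2018).

**Lemma 4.** *Let $b,b'$ be independent draws from $\pi_{A^W}$. For each $\epsilon>0$ there is $c>0$ such that, for large $n$, the probability that $\|R(b,f)\|$ or $\|R(b,b')\|$ differs from $q$ by more than $\epsilon$ is at most $e^{-cn}$. The probability includes the randomness of the scores and of $A^W$.*

*Proof.* Fix a matrix $R_0$, with polar decomposition $R_0=QO$, where $Q$ is nonnegative definite and $O$ is orthogonal. Let $Z_n(R_0)$ be the part of $Z_n$ on which $\|R(b,f)-R_0\|\le\delta$.

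The process $G$ has covariance $n\|R(b,b')\|^2/2+O(1)$. For independent standard normal vectors $\xi_i$, the process $G_0(b)=\sum_ib_i^TQ^{1/2}\xi_i$ has covariance $n\operatorname{tr}\{QR(b,b')\}$. Put $G_t=t^{1/2}G+(1-t)^{1/2}G_0$. For any finite nonzero measure $\kappa$ on the support of $\mu^{\otimes n}$, Gaussian integration by parts gives

$$
\frac{d}{dt}E\log\int e^{G_t-\operatorname{var}(G_t)/2}d\kappa
=\frac n4\|Q\|^2-\frac n4E\big\langle\|R(b,b')-Q\|^2\big\rangle_t+O(1)\le\frac n4\|Q\|^2+O(1),
$$

where $\langle\cdot\rangle_t$ averages over two draws from the normalized integrand.

Condition on the scores, and take $d\kappa=\exp\{n\|R(b,f)\|^2/2\}\,d\mu^{\otimes n}$ restricted to the set defining $Z_n(R_0)$; if this set is null there is nothing to prove. On this set,
$$
\|R(b,f)\|^2\le2\operatorname{tr}\{R_0^TR(b,f)\}-\|R_0\|^2+\delta^2 .
$$
Insert this bound at $t=0$ and drop the restriction. The integral factorizes, and since $\|R_0\|=\|Q\|$,

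$$
\frac1nE\{\log Z_n(R_0)\mid f\}\le\frac1n\sum_iE_\xi\log\ell(Q^{1/2}Of_i+\xi)-\frac14\|Q\|^2+\frac{\delta^2}2+o(1).
$$

Here $\ell$ is the density of $Q^{1/2}f^\circ+\xi$ with respect to the law of $\xi$. By nonnegativity of the Kullback–Leibler divergence, $E\log\ell(Q^{1/2}Of^\circ+\xi)$ can only increase when $\ell$ is replaced by the density of $Q^{1/2}Of^\circ+\xi$. The right-hand side therefore has expectation at most $\phi(O^TQO)+\delta^2/2+o(1)$.

If $\|R_0\|$ differs from $q$ by at least $\epsilon$, then $\phi(O^TQO)$ is below $\max\phi$ by a fixed positive amount. Choose $\delta$ small, and cover the bounded set of such overlaps by finitely many balls of radius $\delta$ centred in that set.

Given the scores, $n^{-1}\log Z_n$ and $n^{-1}\log Z_n(R_0)$ are $Cn^{-1/2}$-Lipschitz in $(g_{ij})$. Changing one score changes $n^{-1}\log Z_n$, and the right-hand side of the last display, by at most $C/n$. Gaussian concentration, the bounded differences inequality and the formula for $E\log Z_n$ thus show that each ratio $Z_n(R_0)/Z_n$ is exponentially small, outside an event of exponentially small probability. This proves the claim for $R(b,f)$.

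Under the exact posterior, $(b,b')$ and $(b,f)$ have the same law. The density of $\pi_{A^W}$ with respect to that posterior is bounded above and below by positive constants, so the claim for $R(b,b')$ follows. ∎

*Proof of part (i).* Let $0\le\psi\le1$ be a continuous function of $R(b,f)$ and $R(b,b')$. Choose it to vanish when both norms are within $\epsilon$ of $q$, and to equal one when either differs from $q$ by at least $2\epsilon$. By Lemma 4 and Markov's inequality,

$$
n^{-1}\log\iint e^{cn\psi/2}\,d\pi_{A^W}\,d\pi_{A^W}=o_p(1).
$$

The left-hand side is the difference of two quantities of the form $F(A^W)$, with $\nu=\mu\otimes\mu$. By Condition 2, the actual scores can be coupled with scores drawn from $\mu$ at mean squared distance $o(1)$. This changes each of the two quantities by $o_p(1)$, as does replacing $\sigma$ by one. Theorem 2 gives the same display for $\pi_A$, whence

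$$
(\pi_A\otimes\pi_A)(\psi=1)\le\exp\{-cn/2+o_p(n)\}.\tag{S10}
$$

Expanding the loss, in which the omitted diagonal terms are $o_p(1)$, we obtain

$$
L(\hat M)=\|R(f,f)\|^2-2\int\|R(b,f)\|^2d\pi_A+\iint\|R(b,b')\|^2d\pi_Ad\pi_A+o_p(1).
$$

This converges in probability to $\|\Gamma\|^2-q^2$. The entries of $\hat M$ are bounded and $(f_1^Tf_2)^2$ is uniformly integrable, so the expectation also converges.

*Proof of part (ii).* Consider the populations

$$
x=p^{-1/2}\Theta f^\circ+\gamma^{-1/4}\xi,\qquad f^\circ\sim\mu,\quad\xi\sim N(0,I_p),
$$

with $f^\circ$ and $\xi$ independent. Put a prior on the $p\times m$ matrix $\Theta$ under which its entries are independent standard normal variables. With probability tending to one, $\|\Theta^T\Theta/p-I_m\|\le p^{-1/4}$.

Along every sequence of such matrices, $\lambda_{m+1}=\gamma^{-1/2}\to0$ and $\sigma\to1$. In a suitable basis, $E\|f(x)-f^\circ\|^2\to0$. The inner product of two individuals differs from that of their normal parts by a variable with bounded second moment. Conditions 2–4 therefore follow from the case of independent normal features, and (S10) applies.

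Let $X=(x_1,\ldots,x_n)$, and regard $b$ as an $n\times m$ matrix of latent scores. With $\Theta$ integrated out, the rows of $\gamma^{1/4}X$ are independent $N\{0,I_n+(np)^{-1/2}bb^T\}$ vectors. Put $S=\gamma^{-1/2}R(b,b)$ and $A'=n^{-1}X^TX-\gamma^{1/2}I_n$. Up to a term free of $b$, the log likelihood is

$$
\frac p2\operatorname{tr}\{S(I+S)^{-1}-\log(I+S)\}+\frac12\operatorname{tr}\{(I+S)^{-1}b^TA'b\}.
$$

The first term is $-n\|R(b,b)\|^2/4+O(n\gamma^{-1/2})$. The matrix $A'-A$ is diagonal, with mean absolute diagonal entry $o_p(1)$, and $N_1(A)=O_p(1)$. The log likelihood therefore differs from the exponent in (1) by $o_p(n)$, uniformly in $b$.

It follows that (S10) also holds for the exact posterior. By the expansion in part (i), the Bayes risk for estimating $(f_i^{\circ T}f_j^\circ)$ converges to $\|\Gamma\|^2-q^2$.

This target is bounded, so estimators may be clipped without increasing their loss, and the exceptional matrices $\Theta$ contribute $o(1)$ to the risk. For any estimator, some nonexceptional $\Theta$ thus has risk at least $\|\Gamma\|^2-q^2-o(1)$. Replacing $f_i^\circ$ by $f_i$ changes the square root of the risk by $o(1)$, which completes the proof. ∎
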